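# Superadditivity of the Petz–Rényi Channel Information Is Generic, and Its Onset Can Be Arbitrarily Late

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Berta found two families of quantum channels whose Petz–Rényi information, which sets the entanglement-assisted random-coding exponent, is strictly superadditive on two copies. Here we determine how far the phenomenon extends, for every order $\alpha\in(0,1)$. In all finite input and output dimensions of at least two, almost every channel is strictly superadditive on two copies, and an equal mixture of two product inputs witnesses the gain. The proof rests on an exact criterion. A channel with a full-rank optimal input is additive on two copies if and only if that input solves two explicit operator equations, and the channel is then additive with every other channel. Two copies therefore settle additivity for all channels with a qubit input. For a three-level input, no fixed number of copies does. For every $n\ge2$, we give a qutrit damping channel that is exactly additive on fewer than $n$ copies and strictly superadditive on $n$ or more.

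## I. Introduction

Shared entanglement gives quantum channels an additive capacity [1]. The sandwiched Rényi information of a channel is additive as well, for $\alpha>1$ [2] and for $\alpha\in[1/2,1)$ [3]. Below capacity, however, the random-coding bound of Cheng and Liu [4] involves the Petz–Rényi information $I_\alpha(\mathcal N)$.

Cheng and Berta [5] discovered that this quantity is not additive. They proved $I_\alpha(\mathcal N^{\otimes2})>2I_\alpha(\mathcal N)$ for amplitude damping and for a family of Fourier measurements, with classically correlated inputs as witnesses. They also proved additivity for isometric, projective, covariant and classical-quantum channels. Each of their two counterexamples uses a symmetry that makes the optimal input diagonal, followed by a calculation specific to the channel.

For unassisted communication, nonadditivity is hard to locate. The first violation for the Holevo information came from a random construction in high dimension [6]. Gains in coherent and private information can require arbitrarily many uses, as shown by channels whose dimension grows with that number [7, 8]. The block length of the first gain has also been studied for the Holevo information [9].

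## II. Extent of superadditivity

The examples of Ref. [5] leave two questions open.

> **(Q1)** Is strict superadditivity of $I_\alpha$ the exception or the rule?
>
> **(Q2)** If a channel is additive on two copies, is it additive on all of them?

We show that superadditivity is the rule: the additive channels have measure zero (Theorem 4). The answer to (Q2) is yes for qubit inputs (Corollary 2) and no for qutrit inputs, where the first gain can occur at any prescribed number of copies (Theorem 5).

Our starting point is the perturbation $\rho\otimes\rho+\kappa\,\Delta\otimes\Delta$, whose diagonal form was introduced in Ref. [5]. We find that its linear response has a fixed sign for every channel and every direction $\Delta$, with no symmetry or commutativity assumed. A product of optimal inputs is thus typically not even a stationary point. This contrasts with the minimum output entropy, which is locally additive [10].

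## III. System Model

Fix $\alpha\in(0,1)$ and put $s=1-\alpha$. Let $\mathcal N_{A\to B}$ be a finite-dimensional channel with Choi operator $\Gamma$, normalized by $\operatorname{Tr}_B\Gamma=\mathbb 1$. We label inputs by the reference marginal $\rho$, which is the transpose of the transmitted state. Define

$$
\omega=\sqrt\rho\,\Gamma\sqrt\rho,\qquad F(\rho,\sigma)=\operatorname{Tr}\big[\omega^\alpha(\rho\otimes\sigma)^s\big],\qquad f(\rho)=\max_\sigma F(\rho,\sigma),
$$

where $\sigma$ ranges over states on $B$. Then

$$
I_\alpha(\mathcal N)=-\tfrac1s\log_2K,\qquad K=\min_\rho f(\rho).
$$

A minimizer of $f$ is an *optimal input*, and a positive definite state is *faithful*. The maximum over $\sigma$ has the unique solution [11]

$$
\sigma_\rho=\frac{T^{1/\alpha}}{\operatorname{Tr}T^{1/\alpha}},\qquad T=\operatorname{Tr}_A[\rho^s\omega^\alpha].
$$

The random-coding exponent is

$$
E_{\rm r}(R;\mathcal N)=\sup_{1/2\le\alpha<1}\frac{1-\alpha}{\alpha}\,[I_\alpha(\mathcal N)-R].
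$$

If the supremum is attained at an order where $I_\alpha(\mathcal N^{\otimes2})>2I_\alpha(\mathcal N)$, then $E_{\rm r}(2R;\mathcal N^{\otimes2})>2E_{\rm r}(R;\mathcal N)$.

## IV. Criterion for Additivity

Call an input $\rho$ **balanced** if, with $\sigma=\sigma_\rho$,

$$
\operatorname{Tr}_B[\sigma^s\omega^\alpha]=f(\rho)\,\rho^\alpha,\tag{1}
$$

$$
\operatorname{Tr}_B\big[\omega^{\alpha/2+it}(\rho\otimes\sigma)^s\,\omega^{\alpha/2-it}\big]=f(\rho)\,\rho\qquad\text{for all }t\in\mathbb R.\tag{2}
$$

Powers are taken on supports. Both equations concern a single copy. Decomposing (2) into frequencies in $t$ turns it into finitely many matrix equations.

**Theorem 1 (Additivity criterion).** *Let $0<\alpha<1$.*

1. *If some optimal input $\rho$ of $\mathcal N$ is not balanced, then $I_\alpha(\mathcal N^{\otimes n})>nI_\alpha(\mathcal N)$ for all $n\ge2$. On two copies, the gain is witnessed by*
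$$
\tfrac12(\rho+\epsilon\Delta)^{\otimes2}+\tfrac12(\rho-\epsilon\Delta)^{\otimes2}\tag{3}
$$
*for some traceless Hermitian $\Delta$ on the support of $\rho$ and all small $\epsilon>0$.*
2. *If $\mathcal N$ has a faithful balanced input, then this input is optimal, and $I_\alpha(\mathcal N\otimes\mathcal M)=I_\alpha(\mathcal N)+I_\alpha(\mathcal M)$ for every channel $\mathcal M$.*

**Corollary 2 (When two copies decide).** *Let $0<\alpha<1$, and suppose that $\mathcal N$ has a faithful optimal input $\rho$. This is always so when $d_A=2$. The following are equivalent:*

- *$I_\alpha(\mathcal N^{\otimes2})=2I_\alpha(\mathcal N)$;*
- *$\rho$ is balanced;*
- *$I_\alpha$ is additive for $\mathcal N$ together with every channel.*

For measurements, the criterion can be written in terms of the effects alone.

**Proposition 3 (Measurement channels).** *Let $0<\alpha<1$. Consider a measurement channel that has a faithful optimal input and whose effects $M_y\neq0$ have no nontrivial common invariant subspace. It is additive on two copies if and only if*

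$$
\sum_y(\operatorname{Tr}M_y^\alpha)^{(1-\alpha)/\alpha}\,M_y^\alpha\ \propto\ \mathbb 1 .\tag{4}
$$

This covers every qubit measurement with noncommuting effects. Appendix B proves all three statements.

## V. Generic Strict Superadditivity

We use Lebesgue measure on the convex body of Choi operators.

**Theorem 4 (Almost every channel is strictly superadditive).** *Fix $d_A,d_B\ge2$.*

1. *For each $\alpha\in(0,1)$, the channels with $I_\alpha(\mathcal N^{\otimes2})=2I_\alpha(\mathcal N)$ form a closed set of measure zero. For almost every channel, no optimal input is balanced, so a state of the form (3) witnesses the gain.*
2. *For almost every channel, $I_\alpha(\mathcal N^{\otimes2})>2I_\alpha(\mathcal N)$ for all but finitely many $\alpha\in(0,1)$.*

Entanglement-breaking channels have positive measure, so almost all of them are strictly superadditive too.

The proof is in Appendix C. Counting equations is not enough, because the optimal input depends implicitly on the channel and can lose rank. The key observation is that (1) and (2) together forbid large ratios between consecutive eigenvalues of $\rho$, unless the channel splits into blocks. A faithful balanced input therefore stays faithful under limits. This lets us continue the equations analytically across the space of channels.

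## VI. Delayed Onset

Faithfulness cannot be dropped from Corollary 2. For $0<\gamma\le1$, let $\mathcal D_\gamma$ be the qutrit channel with Kraus operators

$$
|0\rangle\langle0|+|1\rangle\langle1|+\sqrt{1-\gamma}\,|2\rangle\langle2|,\qquad\sqrt\gamma\,|0\rangle\langle2| .
$$

This is a multilevel amplitude damping channel [12] in which only the top level decays. The two lower levels form a noiseless qubit, so $I_\alpha(\mathcal D_\gamma^{\otimes n})\ge2n$.

**Theorem 5 (Every onset occurs).** *For each $\alpha\in(0,1)$ there are numbers*

$$
0<\gamma_1<\gamma_2<\cdots,\qquad\lim_{n\to\infty}\gamma_n=2^{-(1-\alpha)},
$$

*such that $I_\alpha(\mathcal D_\gamma^{\otimes n})=2n$ if and only if $\gamma\ge\gamma_n$. In particular, for $n\ge2$ and $\gamma_{n-1}\le\gamma<\gamma_n$,*

$$
I_\alpha(\mathcal D_\gamma^{\otimes k})=kI_\alpha(\mathcal D_\gamma)\quad(k<n),\qquad I_\alpha(\mathcal D_\gamma^{\otimes k})>kI_\alpha(\mathcal D_\gamma)\quad(k\ge n).
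$$

Appendix D proves this and determines the thresholds by a scalar recursion. At $\alpha=1/2$, they increase from $\gamma_1=7-2\sqrt{10}\approx0.675$ to $1/\sqrt2\approx0.707$.

The gain comes from giving a small weight to a level that the single-copy optimum does not use. Perturbations at the boundary of the state space play a similar role for the coherent information [13].

## VII. Discussion

Table I summarizes the results. The two-copy violation of Ref. [5] extends to all channels outside a null set. The number of copies needed to see a violation is unbounded already in input dimension three, and by Corollary 2 this dimension is the smallest possible.

**Table I.** Additivity of $I_\alpha$ for $\alpha\in(0,1)$.

| Channels | First strict gain |
|---|---|
| Almost every channel, $d_A,d_B\ge2$ | at two copies |
| Faithful optimal input, including all with $d_A=2$ | at two copies or never, decided by (1) and (2) |
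| $\mathcal D_\gamma$ with $\gamma_{n-1}\le\gamma<\gamma_n$ | at exactly $n$ copies |
| $\mathcal D_\gamma$ with $\gamma\ge2^{-(1-\alpha)}$ | never |

As in Ref. [5], the operational consequences concern the random-coding bound. We make no claim about the optimal error probability or the size of the gain. For channels without a faithful optimal input, balance is necessary for additivity but not sufficient, and we do not give a full criterion.

## Appendix A: Definitions and Notation

Identity tensor factors are suppressed. For $X>0$, $\operatorname{cond}X$ is the ratio of its largest to its smallest eigenvalue. We write $F(\rho,\sigma;\Gamma)$, $f(\rho;\Gamma)$ and $K(\Gamma)$ when the channel matters. The same formulas extend $F$ and $f$ to unnormalized $\rho\ge0$, where they are homogeneous of degree one. We use four elementary facts.

**(F1) Convexity.** $F$ is jointly continuous, so $K$ is continuous in $\Gamma$. It is concave in $\sigma$ and in $\Gamma$ separately, by operator concavity of $x^s$ and $x^\alpha$. It is convex in $\rho$, because $\rho\mapsto T$ is operator convex [5, proof of Proposition B.1]. Hence $f$ is convex.

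**(F2) Smoothness and products.** Hölder's inequality gives $f(\rho)=\|T\|_{1/\alpha}$ and the uniqueness of $\sigma_\rho$. For product channels and product inputs, $f$ and $\sigma_\rho$ factorize. At faithful $\rho$, the function $f$ is $C^1$ and has the same gradient as $F(\cdot,\sigma_\rho)$. If also $\Gamma>0$, then $f$ and $\sigma_\rho$ are real analytic in $(\rho,\Gamma)$, and the gradients in $\Gamma$ agree as well.

**(F3) Saddle points.** A state $\rho$ is optimal if and only if $F(\xi,\sigma_\rho)\ge f(\rho)\operatorname{Tr}\xi$ for all $\xi\ge0$. Sufficiency is clear. For necessity, the minimax theorem gives $\sigma^*$ with $F(\xi,\sigma^*)\ge K$ for all states $\xi$. Taking $\xi=\rho$ forces $\sigma^*=\sigma_\rho$.

**(F4) Restriction.** For an isometry $V$ into $A$, the operator $V^\dagger\Gamma V$ is a Choi operator, and $f(V\rho V^\dagger;\Gamma)=f(\rho;V^\dagger\Gamma V)$. Thus an optimal input is a faithful optimal input of the channel restricted to its support. Equations (1) and (2) are unchanged by this restriction. Finally, $f\le1$, with equality on pure states, and $K=1$ only for replacer channels $\Gamma=\mathbb 1\otimes\sigma$.

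## Appendix B: Linear Response and the Criterion

### 1. A gradient formula that tensorizes

For $0<a<1$, let $\nu_a(t)=\sin(\pi a)/(\cosh2\pi t+\cos\pi a)>0$. The standard Fourier integral [14]

$$
\int_{\mathbb R}\nu_a(t)e^{iut}\,dt=\frac{\sinh(au/2)}{\sinh(u/2)}
$$

shows that $\nu_a$ has mass $a$. In particular, the masses of $\nu_\alpha$ and $\nu_s$ add up to one.

For faithful $\rho$ and $\sigma=\sigma_\rho$, define

$$
G=\rho^{-1/2}\operatorname{Tr}_B[\sigma^s\omega^\alpha]\,\rho^{-1/2},\qquad P=\rho^sG,\qquad X_t=\rho^{s/2+it}G\rho^{s/2-it},
$$

$$
Z_t=\rho^{-1/2}\operatorname{Tr}_B\big[\omega^{\alpha/2+it}(\rho\otimes\sigma)^s\omega^{\alpha/2-it}\big]\rho^{-1/2}.
$$

The operators $X_t$ and $Z_t$ are Hermitian, and $\operatorname{Tr}\rho X_t=\operatorname{Tr}\rho Z_t=f(\rho)$. Each of $P$, $X_t$, $Z_t$ factorizes for product channels and product inputs. The input is balanced exactly when $X_t=Z_t=f(\rho)\mathbb 1$ for all $t$. In that case $P=f(\rho)\mathbb 1$ too.

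**Lemma B.1 (Gradient).** *At every faithful $\rho$,*

$$
\nabla f(\rho)=P+P^\dagger-\int\nu_\alpha(t)X_t\,dt-\int\nu_s(t)Z_t\,dt.\tag{B1}
$$

*Proof.* Write $\Gamma=CC^\dagger$ with $C$ injective, and put $\tau=C^\dagger\rho C>0$. Polar decomposition gives $\omega^{z}=\sqrt\rho\,C\tau^{z-1}C^\dagger\sqrt\rho$ for complex $z$. Hence

$$
F(\rho,\sigma)=\operatorname{Tr}\big[(\rho^{1+s}\otimes\sigma^s)\,C\tau^{-s}C^\dagger\big].\tag{B2}
$$

Let $D_\rho$ be the Fréchet derivative of $x^{1+s}$ at $\rho$, and $D_\tau$ that of $x^{-s}$ at $\tau$. Both are self-adjoint for the trace pairing. With $H=C^\dagger(\rho^{1+s}\otimes\sigma^s)C$, fact (F2) gives

$$
\nabla f=D_\rho[G]+\operatorname{Tr}_B\big[C\,D_\tau[H]\,C^\dagger\big].
$$

For $u=\ln(x/y)$, the divided differences are

$$
\frac{x^{1+s}-y^{1+s}}{x-y}=x^s+y^s-(xy)^{s/2}\,\frac{\sinh(\alpha u/2)}{\sinh(u/2)},
$$

$$
\frac{x^{-s}-y^{-s}}{x-y}=-(xy)^{-(1+s)/2}\,\frac{\sinh(su/2)}{\sinh(u/2)}.
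$$

The first identity gives $D_\rho[G]=P+P^\dagger-\int\nu_\alpha X_t\,dt$. The second gives

$$
D_\tau[H]=-\int\nu_s(t)\,\tau^{-(1+s)/2+it}H\,\tau^{-(1+s)/2-it}\,dt .
$$

The formula for $\omega^z$ identifies the resulting term with $-\int\nu_sZ_t\,dt$. ∎

The first identity reflects the known fact that Loewner matrices of $x^{1+s}$ have a single positive eigenvalue [15].

### 2. Proof of Theorem 1

*Part 1.* By (F4), we may assume that $\rho$ is faithful. For traceless Hermitian $\Delta$, put

$$
p=\operatorname{Tr}\Delta P,\qquad x_t=\operatorname{Tr}\Delta X_t,\qquad z_t=\operatorname{Tr}\Delta Z_t,
$$

$$
m=\int(\nu_\alpha x_t+\nu_sz_t)\,dt,\qquad v=\int(\nu_\alpha x_t^2+\nu_sz_t^2)\,dt .
$$

The total mass is one, so $m^2\le v$. Optimality of $\rho$ and (B1) give $2\operatorname{Re}p=m$. Now apply (B1) to two copies:

$$
\frac{d}{d\kappa}f\big(\rho^{\otimes2}+\kappa\Delta^{\otimes2};\Gamma^{\otimes2}\big)\Big|_{\kappa=0}=2\operatorname{Re}(p^2)-v\le\frac{m^2}2-v\le-\frac v2.\tag{B3}
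$$

Suppose $v=0$ for every $\Delta$. By continuity in $t$, all $X_t$ and $Z_t$ are then multiples of $\mathbb 1$. Their traces against $\rho$ show that $\rho$ is balanced.

An unbalanced $\rho$ therefore admits $\Delta$ with $v>0$. The state (3) equals $\rho^{\otimes2}+\epsilon^2\Delta^{\otimes2}$, so (B3) gives $K(\Gamma^{\otimes2})<K^2$. Product inputs on the remaining copies extend the gain to all $n\ge2$.

*Part 2.* Let $\rho$ be faithful and balanced. Then (B1) gives $\nabla f(\rho)=f(\rho)\mathbb 1$, so $\rho$ is optimal by convexity.

Use primes for quantities of $\mathcal M$, and let $\rho'$ be any faithful input. Since $P=X_t=Z_t=K\mathbb 1$, the gradient for $\mathcal N\otimes\mathcal M$ at $\rho\otimes\rho'$ is $K\,\mathbb 1\otimes\nabla f'(\rho')$. A convex function that is homogeneous of degree one dominates the linear functional given by its gradient. Hence

$$
K(\Gamma\otimes\Gamma')\ge K\,\lambda_{\min}\big(\nabla f'(\rho')\big).
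$$

Choose $\rho'$ to minimize $f'(\rho')-\delta\ln\det\rho'$ over states, where $\delta>0$. This minimizer is faithful and satisfies $\nabla f'=\delta(\rho')^{-1}+c\mathbb 1$ for some real $c$. Pairing with $\rho'$ gives $c=f'(\rho')-\delta d_{A'}\ge K'-\delta d_{A'}$. Letting $\delta\to0$ yields $K(\Gamma\otimes\Gamma')\ge KK'$. Product inputs give the reverse inequality. ∎

*Proof of Corollary 2.* The equivalences follow from Theorem 1. If $d_A=2$ and $K<1$, an optimal input is not pure by (F4), so it is faithful. If $K=1$, every input is optimal. ∎

### 3. The spectrum of a balanced input

**Lemma B.2 (No large spectral gaps).** *Let $\rho$ be faithful and balanced, with $\sigma=\sigma_\rho>0$. Let $a>a'$ be consecutive distinct eigenvalues of $\rho$, and let $\Pi$ project onto the eigenspaces with eigenvalue at least $a$. If $a/a'>\operatorname{cond}\sigma$, or if $\sigma$ commutes with $\omega$, then $\Pi$ commutes with $\Gamma$.*

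*Proof.* Put $Y=(\rho\otimes\sigma)^{s/2}\omega^{\alpha/2}$. Equation (1), and equation (2) at $t=0$, say that

$$
\operatorname{Tr}_BYY^\dagger=f(\rho)\rho=\operatorname{Tr}_BY^\dagger Y .
$$

Thus $\|\Pi Y\|_2=\|Y\Pi\|_2$, and so $\|\Pi Y\Pi^\perp\|_2=\|\Pi^\perp Y\Pi\|_2$. With $\Xi=\Pi\omega^{\alpha/2}\Pi^\perp$, this implies

$$
a^s\|\sigma^{s/2}\Xi\|_2^2\le(a')^s\|\sigma^{s/2}\Xi^\dagger\|_2^2 .
$$

The first hypothesis forces $\Xi=0$ directly. Under the second, the two norms are equal, and again $\Xi=0$. Hence $\Pi$ commutes with $\omega$, and therefore with $\Gamma=\rho^{-1/2}\omega\rho^{-1/2}$. ∎

*Proof of Proposition 3.* Here $\Gamma=\sum_yM_y^{\top}\otimes|y\rangle\langle y|$. For faithful $\rho$, the state $\sigma_\rho$ is positive definite and commutes with $\omega$. By Lemma B.2, a faithful balanced input must be $\mathbb 1/d_A$. At this input, the eigenvalues of $\sigma$ are proportional to $(\operatorname{Tr}M_y^\alpha)^{1/\alpha}$, and both (1) and (2) reduce to (4). Theorem 1 gives both directions. ∎

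## Appendix C: Generic Strict Superadditivity

Fix $d=d_B\ge2$. Let $\mathscr C_r$ be the set of positive definite Choi operators on $\mathbb C^r\otimes B$. It is an open convex subset of an affine space of dimension $N_r=r^2(d^2-1)$. Let $\mathscr B_r\subset\mathscr C_r$ consist of those with a faithful balanced input.

Call $\Gamma$ *reducible* if it commutes with a nonscalar operator $O\otimes\mathbb 1$. Equivalently, it commutes with a nontrivial projection on the input. For a projection of rank $r_1$ and corank $r_2$, the reducible operators form a family of dimension at most

$$
2r_1r_2+N_{r_1}+N_{r_2}=N_r-2r_1r_2(d^2-2)\le N_r-4 .
$$

The reducible set is closed and semialgebraic. Its complement $\mathscr G_r$ in $\mathscr C_r$ is therefore open, dense and connected.

### 1. Faithful optimal inputs

**Lemma C.1 (Nondegeneracy).** *If $\Gamma\in\mathscr G_r$ and $\rho>0$, the Hessian of $f$ at $\rho$ is positive definite on traceless directions.*

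*Proof.* Put $\sigma=\sigma_\rho>0$. Since $f\ge F(\cdot,\sigma)$ with equality at $\rho$, it suffices to treat $F(\cdot,\sigma)$.

Take $C=\sqrt\Gamma$ and $\psi=\sigma^{s/2}C$. On Hilbert–Schmidt space, let $\mathsf L$ be left multiplication by $\rho$, and let $\mathsf R$ be right multiplication by $C\rho C$. By (B2),

$$
F=\langle\psi,\mathsf L^{1+s}\mathsf R^{-s}\psi\rangle=\frac{\sin\pi s}{\pi}\int_0^\infty\lambda^{s-1}\big\langle\mathsf L\psi,(\mathsf L+\lambda\mathsf R)^{-1}\mathsf L\psi\big\rangle\,d\lambda .
$$

Along $\rho+\epsilon\Delta$, both $\mathsf L$ and $\mathsf R$ are affine in $\epsilon$. The second derivative of the inner product in the integrand is

$$
2\lambda^2\big\|(\mathsf L+\lambda\mathsf R)^{-1/2}(\dot{\mathsf L}\mathsf R-\dot{\mathsf R}\mathsf L)(\mathsf L+\lambda\mathsf R)^{-1}\psi\big\|_2^2 .
$$

If the Hessian vanishes on $\Delta$, this expression vanishes for all $\lambda>0$. Letting $\lambda\to0$ inside the norm gives $\dot{\mathsf L}\mathsf R\mathsf L^{-1}\psi=\dot{\mathsf R}\psi$, that is,

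$$
\sigma^{s/2}\Delta\rho^{-1}\Gamma\rho\,C=\sigma^{s/2}\Gamma\Delta\,C .
$$

Thus $\Delta\rho^{-1}$ commutes with $\Gamma$ and must be scalar. Since $\operatorname{Tr}\Delta=0$, we get $\Delta=0$. ∎

**Lemma C.2.** *For $r\ge2$, the set $\mathscr B_r$ has empty interior.*

*Proof.* Otherwise the interior $\mathscr U$ of $\mathscr B_r\cap\mathscr G_r$ is nonempty. We show that $\mathscr U$ is closed in $\mathscr G_r$.

Let $\Gamma_k\in\mathscr U$ converge to $\Gamma_\infty\in\mathscr G_r$, and let $\rho_k$ be faithful balanced inputs of $\Gamma_k$. If $g_-\mathbb 1\le\Gamma\le g_+\mathbb 1$, operator monotonicity of $x^\alpha$ gives $g_-^\alpha\mathbb 1\le T\le g_+^\alpha\mathbb 1$. Hence $\operatorname{cond}\sigma_\rho\le\operatorname{cond}\Gamma$. Since $\Gamma_k$ is irreducible, Lemma B.2 yields

$$
\operatorname{cond}\rho_k\le(\operatorname{cond}\Gamma_k)^{r-1}.
$$

A subsequence therefore converges to a faithful state $\rho_\infty$. By continuity, it is balanced for $\Gamma_\infty$, and hence optimal.

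By Lemma C.1 and the analytic implicit function theorem, $\rho_\infty$ extends to an analytic family $\rho(\Gamma)$ of faithful critical points of $f$. This family is defined on a ball $\mathscr V\subset\mathscr G_r$ around $\Gamma_\infty$. Convexity and Lemma C.1 make $\rho(\Gamma)$ the unique optimal input.

For each fixed $t$, both sides of (1) and (2) at $\rho(\Gamma)$ are analytic in $\Gamma$. They agree on the nonempty open set $\mathscr U\cap\mathscr V$, and so they agree on $\mathscr V$. Thus $\Gamma_\infty\in\mathscr U$.

Connectedness now gives $\mathscr U=\mathscr G_r$. By Theorem 1 and continuity of $K$, every channel from $\mathbb C^r$ to $B$ would be additive on two copies.

To contradict this, take amplitude damping with parameter in $(0,1)$, which is strictly superadditive for every $\alpha\in(0,1)$ [5, Theorem 4]. Embed its output in $B$. Precede it by a channel from $\mathbb C^r$ to $\mathbb C^2$ that acts as the identity on a two-dimensional subspace. By data processing, these operations leave $I_\alpha$ of every tensor power unchanged. ∎

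### 2. Optimal inputs of lower rank

If an optimal input has lower rank, its support is an extra free parameter. The next lemma shows that optimality imposes just as many extra equations.

**Lemma C.3.** *Let $\Gamma_0\in\mathscr C_r$ have a faithful optimal input $\rho$, and suppose $K=K(\Gamma_0)<1$. Let $W$ be the gradient of $\Gamma\mapsto f(\rho;\Gamma)$ at $\Gamma_0$. There are no vectors $v\ne0$ and $v'$ in $\mathbb C^r$ with $W(|v\rangle\otimes\mathbb 1)=|v'\rangle\otimes\mathbb 1$.*

*Proof.* Suppose there are, with $\|v\|=1$. Put $\Pi=|v\rangle\langle v|$ and $\sigma=\sigma_\rho$, and define

$$
\Gamma'=\Pi^\perp\Gamma_0\Pi^\perp+\Pi\otimes\sigma,\qquad H=\Gamma_0-\mathbb 1\otimes\sigma .
$$

Then $\Gamma'-\Gamma_0=\Pi H\Pi-\Pi H-H\Pi$. The operators $W\Pi$, $\Pi W$ and $\Pi W\Pi$ act trivially on $B$, and $\operatorname{Tr}_BH=0$. Hence $\operatorname{Tr}[W(\Gamma'-\Gamma_0)]=0$. Concavity in $\Gamma$ gives $F(\rho,\sigma;\Gamma')\le K$.

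On the other hand, $\Gamma'$ commutes with the reflection $\mathbb 1-2\Pi$. Put $p=\langle v|\rho|v\rangle>0$. Convexity in $\rho$ and (F3) give

$$
\begin{aligned}
F(\rho,\sigma;\Gamma')&\ge F(\Pi\rho\Pi+\Pi^\perp\rho\Pi^\perp,\sigma;\Gamma')\\
&=p+F(\Pi^\perp\rho\Pi^\perp,\sigma;\Gamma_0)\ \ge\ p+(1-p)K\ >\ K,
\end{aligned}
$$

a contradiction. ∎

### 3. Proof of Theorem 4

We count dimensions in the real field with exponentiation, which is o-minimal [16]. Real matrix powers are definable in this structure, through the spectral theorem and $x^a=e^{a\ln x}$. So are $F$, $f$, $K$ and their derivatives, jointly in $\alpha$. By Corollary 2, $\mathscr B_r$ is the set of $\Gamma\in\mathscr C_r$ that have a faithful optimal input and satisfy $K(\Gamma^{\otimes2})=K(\Gamma)^2$. It is therefore definable too.

We use the following standard facts [17, Chs. 3, 4, 6].

- A definable subset of $\mathbb R^N$ with empty interior has dimension below $N$. Such lower-dimensional sets have measure zero, and for $N=1$ they are finite.
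- Definable maps do not increase dimension. A definable family has dimension at most that of its base plus that of its largest fiber.
- A definable family of nonempty sets admits a definable choice function.

Lemma C.2 thus gives $\dim\mathscr B_r\le N_r-1$ for $r\ge2$.

Singular Choi operators and replacer channels form null sets, so we discard them. Let $\Gamma\in\mathscr C_{d_A}$ have a balanced optimal input with support $S$ of dimension $r$. Then $r\ge2$ by (F4). If $r=d_A$, then $\Gamma$ lies in the null set $\mathscr B_{d_A}$.

Suppose that $r'=d_A-r>0$. For each $S$, choose definably an orthonormal basis adapted to $S\oplus S^\perp$. In that basis, write

$$
\Gamma=\begin{pmatrix}\Gamma_0&\Gamma_1^\dagger\\ \Gamma_1&\Gamma_2\end{pmatrix}.
$$

Then $\Gamma_0\in\mathscr B_r$, $K(\Gamma_0)=K(\Gamma)<1$, $\operatorname{Tr}_B\Gamma_1=0$ and $\Gamma_2\in\mathscr C_{r'}$.

Choose a faithful optimal input $\rho$ of $\Gamma_0$ as a definable function of $\Gamma_0$ alone. It is also optimal for $\Gamma$. Let $W=W(\Gamma_0)$ be as in Lemma C.3.

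For an $r'\times r$ matrix $O$, tilt $S$ by isometries $V_\epsilon=\binom{\mathbb 1}{\epsilon O}+o(\epsilon)$. Then

$$
V_\epsilon^\dagger\Gamma V_\epsilon=\Gamma_0+\epsilon(O^\dagger\Gamma_1+\Gamma_1^\dagger O)+o(\epsilon).
$$

By (F4), $f(\rho;V_\epsilon^\dagger\Gamma V_\epsilon)$ is minimal at $\epsilon=0$. Its derivative vanishes for every $O$, which means

$$
\operatorname{Tr}_B[\Gamma_1W]=0 .
$$

The linear map $\Gamma_1\mapsto(\operatorname{Tr}_B\Gamma_1,\operatorname{Tr}_B[\Gamma_1W])$ is onto the pairs of $r'\times r$ matrices. Otherwise, a functional annihilating its range would give $W(O_1\otimes\mathbb 1)=O_2\otimes\mathbb 1$ with $O_1\neq0$. A nonzero column of $O_1$ would then contradict Lemma C.3. For fixed $\Gamma_0$, the block $\Gamma_1$ is thus confined to a real space of dimension $2rr'(d^2-2)$.

Adding the dimensions for $S$, $\Gamma_0$, $\Gamma_1$ and $\Gamma_2$, all such $\Gamma$ lie in a definable set of dimension at most

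$$
2rr'+(N_r-1)+2rr'(d^2-2)+N_{r'}=N_{d_A}-1 .
$$

Hence almost every channel has no balanced optimal input, and Theorem 1 applies. The additive channels form a closed set by (F1). This proves part 1.

For part 2, the additive pairs $(\Gamma,\alpha)$ form a definable set whose slice at each $\alpha$ is null. By Fubini's theorem, its slice at almost every $\Gamma$ is a null subset of $(0,1)$. This slice is definable, so it is finite. ∎

## Appendix D: Delayed Onset for Three-Level Damping

Put $w=1-\gamma$ and $\beta=2^s\gamma^\alpha$, and let $[n]=\{1,\dots,n\}$.

### 1. Diagonal reduction

**Lemma D.1.** *We have $I_\alpha(\mathcal D_\gamma^{\otimes n})=2n$ if and only if all nonnegative families $(u_J)_{J\subseteq[n]}$ satisfy*

$$
\Phi(u):=\sum_J\big(\beta^{|J|}u_J^{1+s}q_J^{-s}-u_J\big)\ge0,\qquad q_J=\sum_{L\supseteq J}w^{|L|-|J|}u_L .\tag{D1}
$$

*Terms with $u_J=0$ are zero.*

*Proof.* Let $\pi=\frac12(|0\rangle\langle0|+|1\rangle\langle1|)$. The input $\rho=\pi^{\otimes n}$ has $f(\rho)=4^{-ns}$ and $\sigma_\rho=\pi^{\otimes n}$. By (F3), it is optimal if and only if $F(\xi,\pi^{\otimes n})\ge4^{-ns}\operatorname{Tr}\xi$ for all $\xi\ge0$.

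The Choi operator is $|\phi_0\rangle\langle\phi_0|+|\phi_1\rangle\langle\phi_1|$, where

$$
\phi_0=|00\rangle+|11\rangle+\sqrt w\,|22\rangle,\qquad\phi_1=\sqrt\gamma\,|20\rangle .
$$

It commutes with $U\otimes\bar U$ for every diagonal unitary $U$, and $\pi$ is invariant under such unitaries. By convexity, twirling each copy reduces the problem to diagonal $\xi$.

Let $u_J$ be the total weight of the strings in $\{0,1,2\}^n$ whose letters $2$ occupy exactly $J$. Let $\phi_J$ be the product of $\phi_1$ on $J$ and $\phi_0$ elsewhere. The vectors $\sqrt\xi\,\phi_J$ are orthogonal, with squared norms $\gamma^{|J|}q_J$. Since $\pi^s$ annihilates the output $|2\rangle$,

$$
F(\xi,\pi^{\otimes n})=2^{-ns}\sum_J\gamma^{\alpha|J|}q_J^{-s}\sum_{x:\,\{i:\,x_i=2\}=J}\xi_x^{1+s}.
$$

For fixed $u_J$, the inner sum is smallest when its $2^{n-|J|}$ weights are equal. It is then $2^{-s(n-|J|)}u_J^{1+s}$. Substituting gives (D1). ∎

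### 2. A scalar recursion

The function $h(y)=(1+s)y^s-sy^{1+s}$ increases strictly from $0$ to $1$ on $[0,1]$. Given $y_0,\dots,y_{j-1}$, set

$$
R_j=\beta^{-j}+s\sum_{i<j}\binom ji\Big(\frac w\beta\Big)^{j-i}y_i^{1+s}.\tag{D2}
$$

If $R_j\le1$, define $y_j\in(0,1]$ by $h(y_j)=R_j$. Otherwise the recursion *stops at $j$*. It begins with $R_0=y_0=1$.

**Lemma D.2.** *Inequality (D1) holds for all $u$ if and only if $y_n$ is defined.*

*Proof.* Take any positive numbers $y_0,\dots,y_n$, and compute $R_j$ from them by (D2). Put

$$
g_J=u_J^{1+s}q_J^{-s}-(1+s)\,y_{|J|}^s\,u_J+s\,y_{|J|}^{1+s}\,q_J .
$$

The weighted arithmetic–geometric mean inequality gives $g_J\ge0$, with equality when $u_J=y_{|J|}q_J$. Expanding $q_J$ and collecting the coefficient of each $u_J$ gives

$$
\Phi(u)=\sum_J\beta^{|J|}\Big(u_J\big[h(y_{|J|})-R_{|J|}\big]+g_J\Big).\tag{D3}
$$

If the recursion reaches $y_n$, every square bracket vanishes, so $\Phi\ge0$.

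Suppose instead that it stops at $j\le n$. Use its values $y_0,\dots,y_{j-1}$ in (D3), and set the remaining $y_i$ to $1$. Take $u_{[j]}=1$, and $u_J=0$ unless $J\subseteq[j]$. The set $[j]$ contributes $\beta^j(1-R_j)<0$.

Choose the remaining $u_J$ in order of decreasing $|J|$. At each step, $q_J=u_J+c$ for a constant $c$ that is already fixed. Write $y=y_{|J|}$.

- If $y<1$, the choice $u_J=cy/(1-y)$ gives $g_J=0$.
- If $y=1$, then $g_J=u_J^{1+s}(u_J+c)^{-s}-u_J+sc$, which tends to $0$ as $u_J\to\infty$.

The square brackets vanish for these $J$, and later choices do not alter earlier $g_J$. Their total contribution can therefore be made arbitrarily small, which gives $\Phi(u)<0$. ∎

Now put

$$
b_j=\beta^jy_j^s,\qquad\theta=\frac{1+s}s>2,\qquad\lambda=\beta^{-1/s}=\tfrac12\gamma^{-\alpha/s}.
$$

The equations $h(y_j)=R_j$ become

$$
b_j=\Psi(b)_j:=\frac1{1+s}\Big(1+s\sum_{i\le j}\binom jiw^{j-i}\lambda^ib_i^\theta\Big).\tag{D4}
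$$

**Lemma D.3.** *If $y_j=1$ for some $j\ge1$, then the recursion stops at $j+1$.*

*Proof.* Suppose that $y_{j+1}$ is defined. Consider sequences indexed by $0,\dots,j+1$.

The map $\Psi$ is monotone. Its iterates starting from zero therefore increase to a fixed point $b^*\le b$. The corresponding numbers $y_i^*$ lie in $[0,1]$, where $h$ is injective. Induction on $i$ gives $b^*=b$.

Next, $\Psi$ preserves log-convexity. Positive powers, multiplication by $\lambda^i$ and sums of log-convex sequences all preserve it. So does the binomial transform $B_k=\sum_i\binom kiw^{k-i}A_i$. This is a case of a theorem of Davenport and Pólya [18], and follows from

$$
\begin{pmatrix}B_k&B_{k+1}\\B_{k+1}&B_{k+2}\end{pmatrix}=\sum_{i\le k}\binom kiw^{k-i}\begin{pmatrix}1&0\\w&1\end{pmatrix}\begin{pmatrix}A_i&A_{i+1}\\A_{i+1}&A_{i+2}\end{pmatrix}\begin{pmatrix}1&w\\0&1\end{pmatrix}\ge0 .
$$

Hence $b$ is log-convex, and so is $y$.

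The convex sequence $\ln y_i\le0$ attains its maximum at the interior index $j$, so it is constant. In particular, $R_1=R_2=1$, that is,

$$
\beta=1+sw,\qquad\beta^2=1+sw^2+2sw\beta .
$$

These equations give $s(1+s)w^2=0$. Then $w=0$ and $\beta=1$, whereas $w=0$ implies $\beta=2^s$. This is a contradiction. ∎

### 3. Proof of Theorem 5

*Large $\gamma$.* Let $\gamma\ge2^{-s}$, so that $\lambda\le\gamma$. Insert $y_j=\lambda^j$ in (D3). Then

$$
\beta^j\big[h(y_j)-R_j\big]=s\big[1-(w+\lambda)^j\big]\ge0 .
$$

Thus (D1) holds for every $n$.

*The thresholds.* As $\gamma$ increases, $\beta$ increases and $w$ decreases. By induction in (D2), $R_j$ and $y_j$ are continuous and nonincreasing in $\gamma$, and they remain defined as $\gamma$ increases. The set of $\gamma$ for which $y_n$ is defined is closed, by Lemmas D.1 and D.2 and (F1). It excludes small $\gamma$, because $R_1=(1+sw)/\beta$ diverges as $\gamma\to0$. This set is therefore an interval $[\gamma_n,1]$ with $0<\gamma_n\le2^{-s}$.

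*Strict increase.* At $\gamma=\gamma_n$, we have $y_j=1$ for some $1\le j\le n$. Otherwise, by continuity, $y_n$ would still be defined for slightly smaller $\gamma$. Lemma D.3 forces $j=n$ and shows that $y_{n+1}$ is undefined at $\gamma_n$. Hence $\gamma_{n+1}>\gamma_n$.

*The limit.* Let $\gamma<2^{-s}$. Then $\lambda>2^{-s}$, so $w+\lambda>1$ and $\theta\lambda>1$. Suppose that the recursion never stops. Then $1/(1+s)\le b_j\le\beta^j$ for all $j$, so

$$
\mu_*=\sup\{\mu>0:\ \inf_jb_j\mu^{-j}>0\}
$$

is finite and at least $1$. If $b_j\ge c\mu^j$ for all $j$, then (D4) gives

$$
b_j\ge\frac{s\,c^\theta}{1+s}\,(w+\lambda\mu^\theta)^j .
$$

It follows that

$$
\mu_*\ \ge\ w+\lambda\mu_*^\theta\ \ge\ w+\lambda+\theta\lambda(\mu_*-1)\ >\ \mu_*,
$$

a contradiction. So the recursion stops for every $\gamma<2^{-s}$, and $\gamma_n\to2^{-s}$.

Finally, let $n\ge2$ and $\gamma_{n-1}\le\gamma<\gamma_n$. Then $I_\alpha(\mathcal D_\gamma)=2$, and $I_\alpha(\mathcal D_\gamma^{\otimes k})=2k$ holds exactly when $k<n$. ∎
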